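# The exact signal threshold for sign consistency in high-dimensional errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sign recovery in sparse regression when an unknown deterministic design is observed with error. Tao, Pan and Bi proved sign consistency of a calibrated zero-norm regularized least squares (LS) estimator under a restricted eigenvalue condition. Their guarantee needs $n\gtrsim s^2\ln p$ and a minimum signal that does not tend to zero. We recalibrate the estimator and determine the exact minimax signal threshold for Gaussian additive errors, under a lower sparse eigenvalue condition and for sparsity up to $o(n/\ln p)$. A multi-stage convex relaxation reaches the order of this threshold in $O(\ln s)$ stages under the original design condition. For sub-Gaussian additive errors, multiplicative errors and missing data, we obtain error bounds and sign consistency from $n\gtrsim s\ln p$ observations.

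## 1. Introduction

In genomics, sensor networks and surveys, covariates are numerous and seldom recorded exactly. We work with the model
$$y=X\beta^*+\varepsilon,\tag{1.1}$$
where $X$ is a deterministic $n\times p$ matrix, $\Sigma=X^TX/n$ has diagonal entries at most one, and $\beta^*$ has support $S$ of size $s\ge2$. We observe $y$ and a corrupted matrix, such as $Z=X+A$ or $Z=X\circ M$. The question is how large $\beta_{\min}=\min_{j\in S}|\beta_j^*|$ must be for ${\rm sign}(\beta^*)$ to be recoverable.

Loh and Wainwright (2012) replaced $(\Sigma,X^Ty/n)$ by unbiased surrogates. For additive errors with covariance $\Sigma_A$, these are
$$\widehat\Sigma=Z^TZ/n-\Sigma_A,\qquad \widehat\xi=Z^Ty/n.\tag{1.2}$$
Since $\widehat\Sigma$ can be indefinite, Datta and Zou (2017) projected it onto the positive semidefinite cone in the maximum norm. Their CoCoLasso is sign consistent under an irrepresentable condition when $s^2\ln p=o(n)$ and $\beta_{\min}\gg s\sqrt{\ln p/n}$.

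Tao, Pan and Bi (2018), henceforth TPB, combined a Frobenius projection with a zero-norm penalty and a multi-stage convex relaxation. Their Theorems 2–4 bound the error of each iterate by $O(\lambda\sqrt s)$ and give sign consistency after $O(\ln s)$ stages, under a restricted eigenvalue condition (REC) with constant $\kappa$. They require $\kappa>24s\|\widehat\Sigma-\Sigma\|_{\max}$, which they verify for $n\gtrsim s^2\ln p$. Moreover, their corollaries for additive errors take $\lambda\gtrsim\lambda_{\max}(\Sigma_A)\|\beta^*\|_1$. Hence neither the error bound nor the required signal decreases with $n$.

Several other results are close to ours. Sørensen et al. (2015) studied selection by the corrected Lasso under an irrepresentable-type condition. Chen and Caramanis (2013) obtained support recovery at the optimal order for designs with independent entries. Belloni, Rosenbaum and Tsybakov (2017) found minimax estimation rates. Loh and Wainwright (2017) gave conditions, not involving incoherence, under which nonconvex penalization returns the corrected LS estimator on $S$. Proposition 1 below shows that even this oracle can have wrong signs at signal strength $\sqrt{\ln p/n}$ when $s\gg\sqrt{n\ln p}$. For clean data, the expression $\sqrt{2\ln p}+\sqrt{2\ln s}$ is familiar from the Gaussian sequence model (Butucea et al., 2018). See Ndaoud and Tsybakov (2020) for independent designs, and Gao and Aragam (2025) for optimal orders under dependence.

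Let $\sigma^2$ and $\tau^2$ be the variances of the response and measurement errors, let $\|\beta^*\|\le B$, and put
$$a_*=\frac{\sqrt{(\kappa+\tau^2)(\sigma^2+\tau^2B^2)}}{\kappa}\cdot\frac{\sqrt{2\ln p}+\sqrt{2\ln s}}{\sqrt n}.\tag{1.3}$$
Our main result, Theorem 5, concerns Gaussian errors and designs whose sparse eigenvalues of some order $m$, with $s\ll m\ll n/\ln p$, are at least $\kappa$. A recalibrated zero-norm estimator recovers the signs uniformly when $\beta_{\min}\ge(1+\epsilon)a_*$. At $(1-\epsilon)a_*$, the worst-case error probability of every estimator tends to one. A polynomial-time version succeeds within a constant factor of $a_*$ under the REC of TPB, and within a factor arbitrarily close to $\kappa^{-1/2}$ on the class just described. To our knowledge, neither the exact constant nor its order at nearly linear sparsity was previously available for general designs observed with error.

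Sections 2 and 3 introduce the estimator and its relaxation, and Section 4 states the guarantees. Appendix A contains the proofs. Appendix B checks our assumptions for specific error models.

We end with notation. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbb R^U$ consists of the vectors supported on $U$, and $\mathbf 1_U$ and $\mathbf 1_j$ are indicator vectors. We write $H_U^{-1}$ for the inverse of $H_{UU}$ padded with zeros, $\langle h,h'\rangle_G=h^TGh'$ and $\|h\|_G^2=h^TGh$. Throughout,
$$D=\widehat\Sigma-\Sigma,\quad \zeta=\widehat\xi-\widehat\Sigma\beta^*,\quad v^2=\sigma^2+\tau^2B^2,\quad \omega^2=v^2(1+\tau^2/\kappa)/n.$$
Thus $a_*=\omega\kappa^{-1/2}(\sqrt{2\ln p}+\sqrt{2\ln s})$. Constants $c,C>0$ and $q\in(0,1)$ may change between lines. They depend only on $\kappa,\tau$ and the parameters $\mu,\epsilon,L$ introduced below. Limits are taken along arbitrary sequences with $n,p\to\infty$, keeping these parameters and $\sigma,B>0$ fixed. They are therefore uniform in $(X,\beta^*)$.

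## 2. Recalibrated zero-norm regularized LS estimator

We use two error models, the second being a special case of the first. Let $x_i^T$ be the rows of $X$.

**Assumption 1.** The surrogates have the form
$$\widehat\Sigma=\frac1n\sum_i\big[(x_i+a_i)(x_i+a_i)^T-\Omega_i\big],\qquad\widehat\xi=\frac1n\sum_i(x_i+a_i)y_i.$$
The triples $(a_i,\Omega_i,\varepsilon_i)$ are independent, and $\varepsilon_i$ is independent of $a_i$. Each $\Omega_i$ is symmetric, with $\|\Omega_i\|\le\tau^2$ and $\mathbb E\Omega_i=\mathbb Ea_ia_i^T$. Finally, $\mathbb E\exp(h^Ta_i)\le\exp(\tau^2\|h\|^2/2)$ and $\mathbb E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all $h,t$.

**Assumption 2.** We have $Z=X+A$, where the rows of $A$ are i.i.d. $N(0,\Sigma_A)$ with known $\Sigma_A\preceq\tau^2I$. The noise $\varepsilon\sim N(0,\sigma^2I)$ is independent of $A$, and the surrogates are (1.2).

Two biases must be removed. Let $\widetilde\Sigma$ be the matrix of TPB, obtained by raising all eigenvalues of $\widehat\Sigma$ below a fixed $\widehat\epsilon>0$ to $\widehat\epsilon$. Their Theorem 4 identifies the final iterate with $\beta^{\rm LS}=\widetilde\Sigma_S^{-1}\widehat\xi$. The corrected oracle is $\beta^{\rm or}=\widehat\Sigma_S^{-1}\widehat\xi$.

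**Proposition 1.** *Let Assumption 2 hold with $\Sigma_A=\tau^2I$ and $\tau>0$.*

*(a) If $s$ is fixed and $p/n\to\infty$, then*
$$\beta^{\rm LS}_S=[\Sigma_{SS}+(\tau^2+\widehat\epsilon)I]^{-1}\Sigma_{SS}\beta_S^*+o_P(1).$$

*(b) Suppose ${\rm SE}(\kappa,s)$, defined in Section 4, holds and $\sqrt n\ll s\ll n/\ln p$. Let $\Sigma_{SS}$ be block diagonal, with the block $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$ on $\{1,2\}$. If $\beta_1^*=B/2$ and $0<\beta_2^*=o(s/n)$, then $\mathbb P(\beta_2^{\rm or}<0)\to1$.*

The bias in (b) arises because fitting $s$ coefficients absorbs part of the measurement error, so subtracting all of $\Sigma_A$ overcorrects. Shrinking the correction by a factor $1-O(1/n)$ is classical in fixed dimension (Fuller, 1987). We estimate the factor together with the support. For $\eta\in[0,1]$, let
$$H_\eta=\widehat\Sigma+\eta\Sigma_A,\qquad \mathcal L_\eta(\beta)=\tfrac12\beta^TH_\eta\beta-\widehat\xi^T\beta,$$
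$$F(\eta,T)=\min\big\{1,\ n^{-2}\,{\rm tr}\big[(H_\eta)_T^{-1}Z^TZ\big]\big\},$$
with $F=0$ if $(H_\eta)_{TT}$ is not positive definite. Given $\bar s\ge s$, start from $\eta_0=0$ and define
$$\widehat\beta^k\in\mathop{\arg\min}_{\|\beta\|_0\le\bar s}\Big\{\mathcal L_{\eta_{k-1}}(\beta)+\frac{\lambda^2}2\|\beta\|_0\Big\},\quad T_k={\rm supp}(\widehat\beta^k),\quad\eta_k=F(\eta_{k-1},T_k).\tag{2.1}$$
Set $\widehat\beta^k=0$ if no minimizer exists. Our penalty will be essentially that of Foster and George (1994), with noise level $\omega$.

## 3. Multi-stage convex relaxation for the recalibrated estimator

Problem (2.1) is combinatorial. Its relaxation uses one linear program and a sequence of strongly convex problems.

**Algorithm 1.** Choose $\lambda,\mu>0$, and set $\rho=1+\tau^2$ and $\eta_0=0$. Take
$$\beta^0\in\arg\min\{\|\beta\|_1:\|\widehat\xi-\widehat\Sigma\beta\|_\infty\le\lambda\},$$
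or $\beta^0=0$ if this problem is infeasible. For $k=1,2,\ldots$:

1. With $w_j=(\lambda-\mu|\beta_j^{k-1}|)_+$, compute
$$\beta^k=\mathop{\arg\min}_\beta\Big\{\mathcal L_{\eta_{k-1}}(\beta)+\frac\rho2\|\beta-\beta^{k-1}\|^2+\sum_jw_j|\beta_j|\Big\}.\tag{3.1}$$
2. Put $T_k=\{j:|\beta_j^k|>\lambda/(2\mu)\}$ and $\eta_k=F(\eta_{k-1},T_k)$.

Under Assumption 1 alone, we omit Step 2 and keep $\eta_k=0$.

**Remark 1.** **(a)** Problem (3.1) is a weighted $\ell_1$-regularized LS problem with Gram matrix $H_{\eta_{k-1}}+\rho I\succeq I$ and linear term $\widehat\xi+\rho\beta^{k-1}$. The two modifications cancel at a fixed point, which avoids the bias in Proposition 1(a).

**(b)** The initializer is the modified Dantzig selector of Wang et al. (2019). The quadratic term is a proximal term (Rockafellar, 1976). The weights are the local linear approximation (Zou and Li, 2008) of the MCP of C.-H. Zhang (2010). The stagewise analysis follows the approach of T. Zhang (2013) and TPB.

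## 4. Theoretical guarantees

Call $h$ *$m$-admissible* if it has at most $m$ nonzero entries outside $S$. We use two design conditions.

- ${\rm SE}(\kappa,m)$: $h^T\Sigma h\ge\kappa\|h\|^2$ for every $m$-admissible $h$.
- ${\rm RE}(\kappa)$: the same inequality holds whenever $\|h_{S^c}\|_1\le3\|h_S\|_1$.

The REC of TPB requires this inequality whenever $\|h_{U^c}\|_1\le3\|h_U\|_1$ for some $U\supseteq S$ with $|U|\le1.5s$. It implies both ${\rm RE}(\kappa)$ and ${\rm SE}(\kappa,s)$. For the latter, form $U$ by adding to $S$ the $\lfloor s/2\rfloor$ largest remaining coordinates of $h$.

### 4.1. Error bound sequence and its contraction

Write $[h]^2=h^T\Sigma h+\|h\|^2$ and
$$\delta=\sup\{|h^TDh|/[h]^2:\ 0<\|h\|_0\le s+m\}.$$
Always $\delta\le(s+m)\|D\|_{\max}$, but under Assumption 1 the order of $\delta$ is at most $\sqrt{(s+m)\ln p/n}$. We take parameters satisfying
$$m\ge s,\quad 0<\epsilon\le\tfrac13,\quad 0<\mu<\kappa,\quad\mu\le\frac\epsilon{10}\kappa^{3/2}\sqrt{m/s}.\tag{4.1}$$
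The first theorem is deterministic.

**Theorem 1.** *Assume ${\rm RE}(\kappa)$, ${\rm SE}(\kappa,m)$, (4.1), $\widehat\Sigma\succeq-\tau^2I$, and $0\preceq H_{\eta_k}-\widehat\Sigma\preceq\tau^2I$ for all $k$. Let $\|\zeta\|_\infty\le\lambda$. Take $\bar\beta\in\mathbb R^S$ with $\|\bar\beta-\beta^*\|\le\lambda\sqrt s/2$, and a vector $r$ with $r_S=0$. Put*
$$e_k=\widehat\xi-H_{\eta_k}\bar\beta-r,\quad d_k=\|\beta^k-\bar\beta\|,\quad s_0=\#\{j\in S:|\bar\beta_j|<\lambda/\mu\}.$$
*Suppose that either (i) $s_0=0$ and $\|r\|_\infty\le(1-\epsilon)\lambda$, or (ii) $\mu\le\kappa/2$ and $\|r\|_\infty\le\lambda/3$.*

*There are constants $c,C,q$ such that, if $\delta\le c$, then $d_0\le R:=5\lambda\sqrt s/\kappa$, and every $k\ge1$ with $\max_{l<k}\|e_l\|\le c\lambda\sqrt s$ satisfies*
$$d_k\le R,\qquad d_k\le qd_{k-1}+C(\|e_{k-1}\|+\lambda\sqrt{s_0}).\tag{4.2}$$
*If also $s_0=0$ and $d_{k-1}+\|e_{k-1}\|\le c\lambda$, then ${\rm sign}(\beta^k)={\rm sign}(\bar\beta)$.*

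**Theorem 2.** *Let Assumption 1, ${\rm RE}(\kappa)$ and ${\rm SE}(\kappa,s)$ hold. Run Algorithm 1 with $\eta_k=0$ and $\mu=\kappa^{3/2}/30$. Suppose $n\ge Cs\ln p$ and $\lambda\ge Cv(\sqrt{\ln p/n}+s/n)$. Put $s_1=\#\{j\in S:|\beta_j^*|<2\lambda/\mu\}$. With probability at least $1-C/p$,*
$$\|\beta^k-\beta^*\|\le C\Big(v\sqrt{(s+\ln p)/n}+\lambda\sqrt{s_1}+q^k\lambda\sqrt s\Big)\quad\text{for all }k.$$
*On the same event, $s_1=0$ implies ${\rm sign}(\beta^k)={\rm sign}(\beta^*)$ for all $k\ge C\ln s$.*

This improves the sample size, error and signal rates in Corollaries 1–4 of TPB, under their design condition and error models.

### 4.2. Sign consistency

The iterates in Theorem 2 converge to $\beta^{\rm or}$ when $s_1=0$, so the term $s/n$ reflects the bias in Proposition 1(b). For Gaussian errors, updating $\eta_k$ removes it.

**Theorem 3.** *Let Assumption 2, ${\rm RE}(\kappa)$, ${\rm SE}(\kappa,m)$ and (4.1) hold, with $m\ln p/n\to0$. Run Algorithm 1 with $\lambda=(1+2\epsilon)\omega\sqrt{2\ln p}$. If*
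$$\beta_{\min}\ge(1+\epsilon)\big(\lambda/\mu+\omega\sqrt{2\ln s/\kappa}\big),$$
*then, with probability tending to one, ${\rm sign}(\beta^k)={\rm sign}(\beta^*)$ for all $k\ge C\ln s$. Moreover, uniformly in $k\ge1$,*
$$\|\beta^k-\beta^*\|\le Cq^k\lambda\sqrt s+O_P(v\sqrt{s/n}).$$

**Theorem 4.** *Fix an integer $L\ge1$ and $\epsilon\in(0,1]$, and put $\theta=L^{-1/2}$. Let Assumption 2 and ${\rm SE}(\kappa,L\bar s)$ hold, with $\bar s\ln p/n\to0$. If*
$$\lambda=(1+\epsilon)\omega\sqrt{2(1+\theta)\ln p},\qquad\beta_{\min}\ge(1+\epsilon)^2(1+\theta)^{3/2}a_*,$$
*then the conclusions of Theorem 3 hold for the estimators $\widehat\beta^k$ in (2.1).*

### 4.3. The exact threshold

Let $\Theta(a)$ consist of the pairs $(X,\beta^*)$ satisfying $\max_j\Sigma_{jj}\le1$, ${\rm SE}(\kappa,m)$, $\|\beta^*\|_0=s$, $\|\beta^*\|\le B$ and $\beta_{\min}\ge a$. Define
$$\mathcal R(a)=\inf_{\widehat\beta(Z,y)}\ \sup_{\Theta(a)}\ \mathbb P\{{\rm sign}(\widehat\beta)\ne{\rm sign}(\beta^*)\}.$$

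**Theorem 5.** *Let Assumption 2 hold with $\Sigma_A=\tau^2I$, and fix $\kappa\in(0,1)$. Suppose $m/s\to\infty$, $s+m\le p$ and $m\ln p/n\to0$. For every $\epsilon\in(0,1)$,*
$$\mathcal R((1+\epsilon)a_*)\to0,\qquad\mathcal R((1-\epsilon)a_*)\to1.$$
*The first limit is attained by (2.1). The second remains true if the REC of TPB is added to the definition of $\Theta(a)$.*

**Remark 2.** **(a)** Under the REC of TPB, Theorem 3 applies with $m=s$ and gives the optimal order $v\sqrt{\ln p/n}$ in polynomial time. Theorem 4, with $L=1$ and $\bar s=s$, places the threshold for that class asymptotically between $a_*$ and $2\sqrt2\,a_*$.

**(b)** If $m/s\to\infty$, inequality (A.1) below gives ${\rm RE}(\kappa')$ eventually for each $\kappa'<\kappa$, and $\mu$ may be arbitrarily close to $\kappa$. Algorithm 1 then succeeds above any fixed multiple, greater than one, of
$$\omega\kappa^{-1/2}\big(\sqrt{2\ln p/\kappa}+\sqrt{2\ln s}\big)\le\kappa^{-1/2}a_*.$$
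We do not know whether $a_*$ itself is attainable in polynomial time.

**(c)** The exact constant is proved only for Gaussian additive errors, and the tuning uses $\kappa$ and $v$. Our class bounds the column norms from above, and the least favorable designs have $\Sigma_{jj}$ close to $\kappa$.

## Appendix A

### A.1. The proof of Theorem 1

We first need a version of the transfer principle of Oliveira (2016), which rests on Maurey's sampling argument.

**Lemma 1.** *If $P$ is symmetric and $x^TPx\ge0$ for all $m$-admissible $x$, then $h^TPh\ge-2\|P\|_{\max}\|h_{S^c}\|_1^2/m$ for all $h$.*

*Proof.* We may assume $h_{S^c}\neq0$. Let $Y_1,\ldots,Y_m$ be independent, each equal to $\|h_{S^c}\|_1{\rm sign}(h_j)\mathbf 1_j$ with probability $|h_j|/\|h_{S^c}\|_1$, for $j\notin S$. Then $x=h_S+m^{-1}\sum_iY_i$ is admissible, and
$$0\le\mathbb Ex^TPx=h^TPh+m^{-1}\big(\mathbb EY_1^TPY_1-h_{S^c}^TPh_{S^c}\big).$$
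Each term in parentheses has absolute value at most $\|P\|_{\max}\|h_{S^c}\|_1^2$. ∎

**The proof of Theorem 1.** For $h\ne0$, write $z=\|h_{S^c}\|_1/(\sqrt s\|h\|)$. Apply Lemma 1 to $\Sigma-\kappa I$ and to $D+\delta(\Sigma+I)$. The first matrix has entries bounded by one. The second has positive semidefinite $2\times2$ principal submatrices and diagonal at most $4\delta$, so its entries are bounded by $4\delta$. Hence
$$h^T\Sigma h\ge(\kappa-2sz^2/m)_+\|h\|^2,\qquad h^T\widehat\Sigma h\ge(1-\delta)h^T\Sigma h-\delta(1+8z^2)\|h\|^2.\tag{A.1}$$
On the cone of ${\rm RE}(\kappa)$ we have $z\le3$. For small $\delta$, it follows that $h^T\widehat\Sigma h\ge0.9\kappa\|h\|^2$ there.

Since $\beta^*$ is feasible for the initial program, $h=\beta^0-\beta^*$ satisfies $\|h_{S^c}\|_1\le\|h_S\|_1$ and $h^T\widehat\Sigma h\le2\lambda\|h\|_1\le4\lambda\sqrt s\|h\|$. Thus $\|h\|\le4.5\lambda\sqrt s/\kappa$. As $\kappa\le1$, we get $d_0\le R$.

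Put $\kappa_0=[\mu+\min(\kappa,\sqrt2\mu)]/2>\mu$. We claim that
$$h^T\widehat\Sigma h+\epsilon\lambda\|h_{S^c}\|_1\ge\kappa_0\|h\|^2\qquad\text{for }\|h\|\le R.\tag{A.2}$$
The second term on the left is at least $(\epsilon\kappa z/5)\|h\|^2$. This proves the claim if $\epsilon\kappa z/5\ge1+\tau^2$. Otherwise $z\le C$, and by (A.1) the left side divided by $\|h\|^2$ is at least
$$(\kappa-2sz^2/m)_++\epsilon\kappa z/5-C\delta\ge\min(\kappa,\sqrt2\mu)-C\delta\ge\kappa_0.$$
Here we used concavity on $[0,\sqrt{\kappa m/(2s)}]$, monotonicity beyond that interval, and (4.1).

Now suppose $d_{k-1}\le R$. Write $H=H_{\eta_{k-1}}$, $e=e_{k-1}$, $\Delta=\beta^k-\bar\beta$ and $\Delta'=\beta^{k-1}-\bar\beta$. For some $\varsigma\in\partial\|\beta^k\|_1$,
$$(H+\rho I)\Delta+w\circ\varsigma=r+e+\rho\Delta'.\tag{A.3}$$
Outside $S$, we have $w_j\ge\lambda-\mu|\Delta_j'|$. On $S$, we have $w_j\le\bar w_j+\mu|\Delta_j'|$, where $\bar w_j=(\lambda-\mu|\bar\beta_j|)_+$. Define
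$$\Psi(h)=h^THh+(\lambda-\|r\|_\infty)\|h_{S^c}\|_1-\sum_{j\in S}\bar w_j|h_j|.$$
Multiplying (A.3) by $\Delta$ gives, for $h=\Delta$,
$$\Psi(h)+\rho\|h\|^2\le\big[\|e\|+(\rho+\mu)d_{k-1}\big]\|h\|.\tag{A.4}$$
Since $H+\rho I\succeq0$, this also holds for $h=t\Delta$ with $0\le t\le1$.

We have $\Psi(h)\ge\kappa_0R^2$ whenever $\|h\|=R$. In case (i), this follows from (A.2). In case (ii), it follows from (A.2) if $\|h_{S^c}\|_1>3\|h_S\|_1$. Otherwise $\Psi(h)\ge0.9\kappa R^2-\lambda\sqrt sR=0.7\kappa R^2\ge\kappa_0R^2$.

If $d_k\ge R$, then (A.4) at $h=R\Delta/d_k$ forces $\|e\|\ge(\kappa_0-\mu)R$, which is false for small $c$. Hence $d_k<R$, and (A.2) and (A.4) yield
$$(\rho+\kappa_0)d_k\le(\rho+\mu)d_{k-1}+\|e\|+\lambda\sqrt{s_0}.$$
Induction proves (4.2).

Finally, let $s_0=0$ and $b=d_{k-1}+\|e\|$. Then $d_k\le Cb$, and (A.4) gives $\Delta^T(H+\rho I)\Delta\le Cb^2$. The diagonal of $H+\rho I$ is bounded, so Cauchy–Schwarz gives $\|(H+\rho I)\Delta\|_\infty\le Cb$. For $j\notin S$ and small $b/\lambda$, (A.3) implies
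$$|w_j\varsigma_j|\le(1-\epsilon)\lambda+Cb<\lambda-\mu b\le w_j.$$
Hence $\beta_j^k=0$. On $S$ the signs agree because $d_k<\lambda/\mu$. ∎

### A.2. The proof of Theorem 2

**Lemma 2.** *Under Assumption 1, let $E$ be a fixed subspace of dimension $N\ge1$, and let $t\ge0$ with $N+t\le n$. With probability at least $1-C\exp(-t)$, all $h,h'\in E$ satisfy*
$$|h^TDh'|\le C\sqrt{(N+t)/n}\,[h][h'],\qquad|h^T\zeta|\le Cv\sqrt{(N+t)/n}\,[h].$$
*Consequently, if $n\ge C(s+m)\ln p$, then $\delta\le C\sqrt{(s+m)\ln p/n}$ with probability at least $1-C/p$.*

*Proof.* Put $u_i=\varepsilon_i-a_i^T\beta^*$, and fix $h,h'$ with $[h]=[h']=1$. Then
$$nh^TDh'=\sum_i\big[(x_i^Th)(a_i^Th')+(x_i^Th')(a_i^Th)\big]+\sum_ih^T(a_ia_i^T-\Omega_i)h',$$
$$nh^T\zeta=\sum_i(x_i^Th)u_i+\sum_ih^T(a_iu_i+\Omega_i\beta^*).$$
The first sums in the two lines are sub-Gaussian with parameters $C\sqrt n$ and $Cv\sqrt n$. The second sums have independent centered terms with sub-exponential norms at most $C$ and $Cv$. Apply the sub-Gaussian tail bound and Bernstein's inequality on a $1/4$-net of the unit sphere of $(E,[\cdot])$, of size at most $9^N$. Passing from the net to the sphere costs a factor of at most two. The last claim follows by a union bound over at most $p^{s+m}$ supports. ∎

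**The proof of Theorem 2.** Take $m=s$, $\epsilon=1/3$, $\bar\beta=\beta^{\rm or}$ and $r=\widehat\xi-\widehat\Sigma\bar\beta$. Then $r_S=0$ and $e_k=0$. We use Lemma 2 to make $\delta$ small, and apply it with $t=2\ln p$ to the $O(p)$ fixed subspaces appearing below.

With $d=\bar\beta-\beta^*$, we have $(\kappa/4)[d]^2\le d^T\widehat\Sigma d=d^T\zeta$. Hence $[d]\le Cv\sqrt{(s+\ln p)/n}$.

Define $h_j=\Sigma_S^{-1}\mathbf 1_j$ for $j\in S$, and $h_j=\mathbf 1_j-\Sigma_S^{-1}\Sigma\mathbf 1_j$ otherwise. Then $h_j^T\Sigma h_j\le1/\kappa$, so $[h_j]\le C$ by ${\rm SE}(\kappa,s)$. Since $\zeta-Dd=r+\Sigma d$, the number $h_j^T(\zeta-Dd)$ equals $d_j$ for $j\in S$ and $r_j$ otherwise. Lemma 2, applied to $\mathbb Rh_j$, $\mathbb R\mathbf 1_j$ and $\mathbb R^{S\cup\{j\}}$, gives
$$\max(\|d\|_\infty,\|r\|_\infty,\|\zeta\|_\infty)\le Cv\big(\sqrt{\ln p/n}+s/n\big)\le\lambda/3.$$
Thus $s_0\le s_1$ and case (ii) of Theorem 1 applies. If $s_1=0$, then $\bar\beta$ has the signs of $\beta^*$. Iterating (4.2) proves both assertions. ∎

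### A.3. The proof of Theorem 3

The next lemma separates the measurement errors from the residual, a device familiar from instrumental variables (Kleibergen, 2002).

**Lemma 3.** *Let Assumption 2 and ${\rm SE}(\kappa,m)$ hold, with $m\ge s$ and $m\ln p/n\to0$. There are a random matrix $W$, $W$-measurable $G$ and $\eta^*$, a vector $g$ that is centered Gaussian given $W$, and $t=1+O_P(n^{-1/2})$, with the following properties. Put*
$$V=G_S^{-1},\quad\bar\beta=\beta^*+tVg,\quad r=t(g-GVg),\quad e(\eta)=\widehat\xi-H_\eta\bar\beta-r.$$
*With probability tending to one, $\eta^*\ge0$ and $s-C\le n\eta^*\le Cs$, and the following hold for all $\eta\in[0,1]$.*

*(a) $\max_jG_{jj}\le1+o(1)$. Uniformly over $m$-admissible $h$,*
$$\|h\|_G^2\ge(\kappa-o(1))\|h\|^2,\quad{\rm Var}(g^Th\mid W)\le(1+o(1))\omega^2\|h\|_G^2,\quad h^TH_\eta h\ge(1-o(1))\|h\|_G^2.$$

*(b) Both $\|r\|_\infty$ and $\|\zeta\|_\infty$ are at most $(1+o(1))\omega\sqrt{2\ln p}$. Also*
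$$\|\bar\beta-\beta^*\|=O_P(\omega\sqrt s),\qquad\|\bar\beta-\beta^*\|_\infty\le(1+o(1))\omega\sqrt{2\ln s/\kappa}+O_P(\omega).$$

*(c) $\|e(\eta)\|\le Cv|\eta-\eta^*|+O_P(\omega)$.*

*(d) If $|T\setminus S|\le m$, then $|F(\eta,T)-\eta^*|\le C(|T\triangle S|+1+s|\eta-\eta^*|)/n$.*

*Proof.* Set
$$u=\varepsilon-A\beta^*,\quad v_*^2=\sigma^2+\beta^{*T}\Sigma_A\beta^*\le v^2,\quad\gamma=-\Sigma_A\beta^*/v_*^2,\quad W=Z-u\gamma^T.$$
The rows of $W-X$ are i.i.d. $N(0,\Sigma_A-v_*^2\gamma\gamma^T)$ and are independent of $u\sim N(0,v_*^2I)$. In particular, $v_*\|\gamma\|\le\tau$. Define
$$Q=W^TW/n,\quad\Gamma_\eta=Q-(1-\eta)\Sigma_A+v_*^2\gamma\gamma^T,\quad g=W^Tu/n,\quad\chi=\|u\|^2/n-v_*^2.$$
Then $g\mid W\sim N(0,v_*^2Q/n)$ and $\chi=O_P(v_*^2/\sqrt n)$. Expanding $Z=W+u\gamma^T$ gives
$$H_\eta=\Gamma_\eta+g\gamma^T+\gamma g^T+\chi\gamma\gamma^T,\qquad\zeta=g+\chi\gamma.\tag{A.5}$$
Lemma 2, applied to $Z$ and to $W$, shows that $h^T\widehat\Sigma h$ and $h^T\Gamma_0h$ are both $(1+o(1))h^T\Sigma h$, uniformly over admissible $h$. Also $Q\preceq\Gamma_\eta+\tau^2I$.

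The function $F_0(\eta)=n^{-1}{\rm tr}[(\Gamma_\eta)_S^{-1}Q]$ therefore satisfies $0\le F_0\le Cs/n$ and $-Cs/n\le F_0'\le0$ on $[0,1]$. Let $\eta^*$ be its unique fixed point, and put $G=\Gamma_{\eta^*}$. As $\eta^*\to0$, part (a) follows. The identity
$$nF_0(\eta)=s+(1-\eta){\rm tr}[(\Gamma_\eta)_S^{-1}\Sigma_A]-v_*^2\gamma^T(\Gamma_\eta)_S^{-1}\gamma\tag{A.6}$$
gives $n\eta^*\ge s-C$.

Put $t=(1+\gamma^TVg)^{-1}$. The conditional variance of $\gamma^TVg$ is $O(1/n)$, so $t=1+O_P(n^{-1/2})$. By (a), the coordinates of $Vg$ have conditional variance at most $(1+o(1))\omega^2/\kappa$. Those of $g$ and $g-GVg$ have conditional variance at most $(1+o(1))\omega^2$, because $\|\mathbf 1_j-VG\mathbf 1_j\|_G^2\le G_{jj}$. Gaussian tail bounds and (A.5) give (b).

Using (A.5) and $1-t\gamma^TVg=t$, we obtain
$$e(\eta)=\big(t\chi+v_*^2\eta^*-t\,g^TVg\big)\gamma-(\eta-\eta^*)\Sigma_A\bar\beta.\tag{A.7}$$
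Given $W$, the variable $g^TVg$ has mean $v_*^2F_0(\eta^*)=v_*^2\eta^*$ and variance at most $Cv_*^4s/n^2$. The coefficient of $\gamma$ is thus $O_P(v_*^2/\sqrt n)$. Since $\|\Sigma_A\bar\beta\|\le\tau v_*+\tau^2\|tVg\|\le Cv$, part (c) follows.

Before truncation at one,
$$nF(\eta,T)=|T|+(1-\eta){\rm tr}[(H_\eta)_T^{-1}\Sigma_A].$$
Adding or deleting one index changes a padded inverse by a matrix of rank one. By (A.5), the matrix $(H_\eta)_T^{-1}-(\Gamma_\eta)_S^{-1}$ therefore has rank at most $|T\triangle S|+2$, and its norm is at most $C$. Comparison with (A.6) bounds the difference from $nF_0(\eta)$ by $C(|T\triangle S|+1)$. The bound on $F_0'$ now gives (d), since truncation cannot increase the distance to $\eta^*$. ∎

**The proof of Theorem 3.** By Lemmas 2 and 3(b), case (i) of Theorem 1 applies with probability tending to one, and ${\rm sign}(\bar\beta)={\rm sign}(\beta^*)$. Let $\psi\to\infty$ arbitrarily slowly, with $\psi\omega=o(\lambda)$. Put
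$$\phi_k=v|\eta_k-\eta^*|+\psi\omega,\qquad N_k=|T_k\triangle S|.$$
Then $\|e_k\|\le C\phi_k$ and $\phi_0=o(\lambda\sqrt s)$.

Suppose $\phi_l\le c\lambda\sqrt s$ for all $l<k$, with $c$ small. Then $d_k\le R$. Each index in $T_k\triangle S$ contributes at least $\lambda^2/(4\mu^2)$ to $d_k^2$, so (4.1) gives
$$N_k\le4\mu^2d_k^2/\lambda^2\le\min(m,\ C\sqrt s\,d_k/\lambda).$$
Since $v\sqrt s/(n\lambda)\to0$, Theorem 1 and Lemma 3(d) yield
$$d_k\le qd_{k-1}+C_1\phi_{k-1},\qquad\phi_k\le2\psi\omega+o(1)(d_k+\phi_{k-1}),\tag{A.8}$$
where $o(1)$ does not depend on $k$. In particular $\phi_k\le c\lambda\sqrt s$, so (A.8) holds for all $k$ by induction.

We may assume $q\ge1/2$. Then $P_k=d_k+2C_1\phi_k$ satisfies $P_k\le(q+o(1))P_{k-1}+C\psi\omega$. After enlarging $q$ within $(0,1)$,
$$d_k+\|e_k\|\le Cq^k\lambda\sqrt s+C\psi\omega.\tag{A.9}$$
The last assertion of Theorem 1 gives the signs for $k\ge C\ln s$. The error bound follows from (A.9) and Lemma 3(b), since $\psi$ diverges arbitrarily slowly. ∎

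### A.4. The proof of Theorem 4

A plain union bound over all supports loses the sharp constant. We show instead that, for a given set of false positives, few sets of false negatives need to be considered. The counting uses the encoding idea of Kleitman and Winston (1982) and the Rademacher–Menshov dyadic decomposition. The lemma assumes only domination of the noise covariance on sparse vectors. This is needed because measurement error makes that covariance differ from a multiple of $G$.

**Lemma 4.** *Fix $\epsilon\in(0,1]$ and an integer $L\ge1$, and put $\theta=L^{-1/2}$. Let $G$ be deterministic and symmetric, and let $g$ be centered Gaussian. Suppose $\|h\|_G^2\ge\kappa\|h\|^2$ and ${\rm Var}(g^Th)\le\omega^2\|h\|_G^2$ for all $L\bar s$-admissible $h$, where $\kappa,\omega>0$ are arbitrary. Assume*
$$\lambda^2\ge2(1+\epsilon)(1+\theta)\omega^2\ln p,\qquad\sqrt\kappa\,\beta_{\min}\ge(1+\theta+\epsilon)\lambda+\omega\sqrt{2\ln s}.$$
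*For $t\in[0,1]$, define $V,\bar\beta,r$ as in Lemma 3. With probability tending to one, for all such $t$ and all $b$ with $\|b\|_0\le\bar s$, the vector $h=b-\bar\beta$ satisfies*
$$\Lambda(b):=\tfrac12\|h\|_G^2-r^Th+\tfrac{\lambda^2}2(\|b\|_0-s)\ge c\big(\|h\|_G^2+\lambda^2|{\rm supp}(b)\triangle S|\big).$$

*Proof.* By rescaling, take $\kappa=\omega=1$, so that $\|V\|\le1$. For $J\subseteq S$, let $z_J=\mathbf 1_J\circ{\rm sign}(\beta^*)$. Below, $K$ always denotes a subset of $S^c$ of size at most $\bar s$. The space
$$E_K=\{x\in\mathbb R^{S\cup K}:(Gx)_S=0\}$$
has dimension $|K|$.

*Step 1: a test vector for each $J$.* For $U\supseteq S$ with $|U\setminus S|\le L\bar s$, let $f^U=G_U^{-1}z_J$. Then $\|f^U\|_G^2\le|J|$ and $\langle f^U,x\rangle_G=z_J^Tx$ on $\mathbb R^U$. In particular, $f^{U'}-f^U$ is $G$-orthogonal to $\mathbb R^U$ when $U\subseteq U'$.

Start with $U=S$. Replace $U$ by $U\cup K$ whenever some $K$ increases $\|f^U\|_G^2$ by more than $|J|/L$. There are at most $L-1$ replacements. Call the final vector $f_J$, and put $\nu_J=f_J-Vz_J$. Every vector in $E_K+\mathbb R\nu_J$ is admissible. For $x\in E_K$,
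$$z_J^TVz_J+\|\nu_J\|_G^2\le|J|,\qquad z_J^Tx\ge\langle\nu_J,x\rangle_G-\theta\sqrt{|J|}\,\|x+\lambda\nu_J\|_G.\tag{A.10}$$
The first inequality is Pythagoras' theorem. The second follows from the stopping rule and
$$z_J^Tx=\langle\nu_J,x\rangle_G+\langle f^{U\cup K}-f_J,\ x+\lambda\nu_J\rangle_G.$$

*Step 2: counting.* Write $N=|K|+|J|$. Call $(K,J)$ *relevant* if $N\ge1$ and some $x\in E_K$ with $\|x\|\le6\sqrt N$ satisfies
$$\max_{j\in J\setminus J'}|(Vz_{J'}-x)_j|\ge\epsilon/2\quad\text{for all }J'\subsetneq J.\tag{A.11}$$
This notion does not depend on $g$. We claim that, for given $K$ and $N$, at most $(\ln p)^{CN}$ sets $J$ are relevant.

First count the possibilities for $J_0=\{j\in J:|x_j|\ge\epsilon/4\}$. The ball of radius $6\sqrt N$ in $E_K$ has a $\sqrt{N/\ln p}$-net of size at most $(1+12\sqrt{\ln p})^N$. Let $x^0$ be a net point closest to $x$. Every $j\in J_0$ has $|x_j^0|\ge\epsilon/8$ or $|x_j-x_j^0|\ge\epsilon/8$. There are at most $CN$ indices of the first kind, all determined by $x^0$, and at most $CN/\ln p$ of the second kind. Thus the number of possibilities for $J_0$ is at most
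$$(1+12\sqrt{\ln p})^N\,2^{CN}(p+1)^{CN/\ln p}\le(\ln p)^{CN}.$$

Next reconstruct a nonempty $J$ from $J'=J_0$. While $|J'|<|J|$, take the smallest unqueried $j\in S\setminus J'$ with $|(Vz_{J'})_j|\ge\epsilon/4$. Ask whether $j\in J$, and add it to $J'$ if so. Such an index exists by (A.11), since no element of $J\setminus J'$ has yet been queried.

Order $J$ so that the successive sets $J'$ are initial segments. Each is a disjoint union of at most $\ell=1+\lfloor\log_2|J|\rfloor$ dyadic blocks, and there are $\ell$ block sizes. Hence
$$\sum_j\max_{J'}(Vz_{J'})_j^2\le\ell\sum_{\text{blocks }I}\|Vz_I\|^2\le\ell^2|J|.$$
So at most $16\ell^2|J|/\epsilon^2$ questions are asked, and at most $|J|$ answers are positive. The positions of the positive answers, together with $J_0$, determine $J$. They can be chosen in at most $(C\ell^2)^{|J|}$ ways. Since $\ell\le C\ln p$, the claim follows.

*Step 3: the event.* Put $\varpi=\sqrt{2\ln s}+\epsilon\lambda/4$. With probability tending to one,
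$$\|Vg\|_\infty\le\varpi,\qquad|g^Tf_J|\le|J|\varpi\quad\text{for all }J.\tag{A.12}$$
Indeed, ${\rm Var}(g^Tf_J)\le|J|$, so the failure probability is at most $4\sum_{j\ge1}s^j\exp(-j\varpi^2/2)=o(1)$.

With probability tending to one, every relevant pair also satisfies
$$|g^Tx|\le\varrho\|x\|_G\ \text{ on }E_K+\mathbb R\nu_J,\qquad\varrho^2:=2|K|\ln p+\epsilon\lambda^2N/8.\tag{A.13}$$
To see this, note that the supremum of $(g^Tx)^2/\|x\|_G^2$ on this space is stochastically dominated by $\chi^2_{|K|+1}$. Chernoff's bound with parameter $(1-1/\ln p)/2$ bounds the failure probability for one pair by $(C\ln p)^Np^{-|K|-\epsilon N/16}$. By Step 2, the sum over relevant pairs is at most
$$\sum_{N\ge1}(N+1)(\ln p)^{CN}p^{-\epsilon N/16}=o(1).$$
Both (A.12) and (A.13) persist when $g$ is replaced by $tg$. The remaining argument is deterministic, so we may take $t=1$.

*Step 4: the inequality.* Let $K={\rm supp}(b)\setminus S$, $J_b=S\setminus{\rm supp}(b)$ and $N_b=|K|+|J_b|$. Decompose $h=f+x$ with $f\in\mathbb R^S$ and $x\in E_K$. Then $r^Th=g^Tx$ and $\|h\|_G^2=\|f\|_G^2+\|x\|_G^2$. Since $z_{J_b}^Tb=0$, completing the square gives
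$$\tfrac12\|f\|_G^2\ge\lambda z_{J_b}^T(\bar\beta+x)-\tfrac{\lambda^2}2z_{J_b}^TVz_{J_b}.$$
Consequently $\epsilon\lambda^2N_b/8-\Lambda(b)\le\Phi$, where
$$\Phi=g^Tx-\tfrac12\|x\|_G^2-(\tfrac12-\tfrac\epsilon8)\lambda^2|K|+\max_{J\subseteq S}\mathcal A(J),$$
$$\mathcal A(J)=(\tfrac12+\tfrac\epsilon8)\lambda^2|J|+\tfrac{\lambda^2}2z_J^TVz_J-\lambda z_J^T(\bar\beta+x).$$
We show that $\Phi\le0$. Let $J$ attain the maximum, and put $N=|K|+|J|$. By (A.12), ${\rm sign}(\beta_j^*)\bar\beta_j\ge(1+\theta+3\epsilon/4)\lambda$ on $S$. Therefore, for $J'\subseteq J$,
$$0\le\mathcal A(J)-\mathcal A(J')\le\lambda^2\big[z_{J\setminus J'}^T(Vz_{J'}-x/\lambda)-\tfrac\epsilon2|J\setminus J'|\big].\tag{A.14}$$
Taking $J'=\emptyset$ gives $\mathcal A(J)\le\lambda\sqrt{|J|}\|x\|_G$. Every pair $(K,\emptyset)$ with $K\ne\emptyset$ is relevant, so (A.13) gives
$$g^Tx\le2\lambda\sqrt{|K|}\,\|x\|_G.\tag{A.15}$$
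Thus $\Phi\le3\lambda\sqrt N\|x\|_G-\|x\|_G^2/2$. Only the case $N\ge1$, $\|x\|_G\le6\lambda\sqrt N$ remains. In that case, (A.14) shows that $(K,J)$ is relevant, with $x/\lambda$ in (A.11).

By (A.12),
$$z_J^T\bar\beta=z_J^T\beta^*+g^Tf_J-g^T\nu_J\ge(1+\theta+\tfrac{3\epsilon}4)\lambda|J|-g^T\nu_J.$$
Substitute this and (A.10) into $\Phi$. With $x'=x+\lambda\nu_J$, we get
$$\Phi\le g^Tx'-\tfrac12\|x'\|_G^2+\lambda\theta\sqrt{|J|}\|x'\|_G-(\theta+\tfrac{5\epsilon}8)\lambda^2|J|-(\tfrac12-\tfrac\epsilon8)\lambda^2|K|.$$
By (A.13), the first three terms sum to at most
$$\tfrac12(\varrho+\lambda\theta\sqrt{|J|})^2\le\tfrac{1+\theta}2(\varrho^2+\theta\lambda^2|J|)\le\frac{\lambda^2|K|}{2(1+\epsilon)}+\frac\epsilon8\lambda^2N+\theta\lambda^2|J|.$$
Since $1/[2(1+\epsilon)]\le1/2-\epsilon/4$, we obtain $\Phi\le0$. Hence $\Lambda(b)\ge\epsilon\lambda^2N_b/8$.

Finally, (A.15) gives $\Lambda(b)\ge\|h\|_G^2/4-9\lambda^2N_b/2$. A convex combination of these two lower bounds proves the lemma. ∎

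**The proof of Theorem 4.** Use Lemma 3 with $m=L\bar s$, and define $d_k,e_k,\phi_k,N_k$ as before, now for (2.1). The signal condition implies
$$\sqrt\kappa\,\beta_{\min}\ge(1+\epsilon)\big[(1+\theta)\lambda+\omega\sqrt{2\ln s}\big].$$
By Lemma 3(b), with probability tending to one, $\bar\beta$ has the correct signs and $\min_{j\in S}|\bar\beta_j|\ge\lambda$.

Fix $t_1>1$ close enough to one. Conditionally on $W$, Lemma 4 applies with $(\kappa/t_1^2,\ t_1^2\omega,\ t_1g,\ \epsilon/2)$ in place of $(\kappa,\omega,g,\epsilon)$. With probability tending to one, $t/t_1\in[0,1]$, so its conclusion covers our $\bar\beta$ and $r$.

Put $h=\widehat\beta^k-\bar\beta$. Comparing the objective in (2.1) at $\widehat\beta^k$ and $\bar\beta$, and using Lemma 3(a), gives
$$\Lambda(\widehat\beta^k)\le\|e_{k-1}\|\|h\|+o(1)\|h\|_G^2.$$
Lemma 4 therefore yields, simultaneously for all $k$,
$$d_k\le C\|e_{k-1}\|,\qquad N_k\le C\|e_{k-1}\|^2/\lambda^2.$$
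As long as $\phi_{k-1}\le\lambda\sqrt s$, we have $N_k\le C\sqrt s\,\phi_{k-1}/\lambda$. Also $|T_k\setminus S|\le\bar s\le m$. Lemma 3(d) and induction give (A.8), with $d_0=0$, and hence (A.9). For $k\ge C\ln s$ we get $N_k<1$ and $d_k<\lambda$, which proves sign consistency. The error bound follows as in Theorem 3. ∎

### A.5. The proof of Theorem 5

The first limit follows from Theorem 4 with $\bar s=s$, a large fixed $L$ and a small value of its parameter $\epsilon$.

For the second, we put a prior on $(X,\beta^*)$ in which the covariance of the design varies with the support. Let $a=(1-\epsilon)a_*$ and $\alpha=a\sqrt{s-1}\to0$. Fix $\kappa_1\in(\kappa,1)$ close to $\kappa$. Choose $T\subseteq\{2,\ldots,p\}$ uniformly among the sets of size $s-1$, and put
$$f=\mathbf 1_T/\sqrt{s-1},\qquad b_1=\sqrt{B^2-\alpha^2},\qquad\beta^*=b_1\mathbf 1_1+\alpha f.$$
Given $T$, draw the rows of $X$ independently from $N(0,\Sigma_x)$, where
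$$\Sigma_x=\kappa_1I+\alpha c_1(\mathbf 1_1f^T+f\mathbf 1_1^T)+c_2ff^T,\qquad c_1=-\kappa_1\tau^2B/v^2.$$
The number $c_2\in[0,\alpha]$ is chosen next.

For one observation $(z,y)$, let $\Xi={\rm Cov}((z_1,y))$ and $\pi={\rm Cov}((z_1,y),f^Tz)$. Neither depends on $T$. Uniformly in $c_2$,
$$\Xi\to\Xi_0=\begin{pmatrix}\kappa_1+\tau^2&\kappa_1B\\\kappa_1B&\kappa_1B^2+\sigma^2\end{pmatrix},\qquad\frac\pi\alpha=\begin{pmatrix}c_1\\c_1b_1+\kappa_1+c_2\end{pmatrix}\to\frac{\kappa_1}{v^2}\,\Xi_0\begin{pmatrix}-B\\1\end{pmatrix}.$$
Since $(-B,1)\Xi_0(-B,1)^T=v^2$, it follows that
$$\pi^T\Xi^{-1}\pi=(1+o(1))\alpha^2\kappa_1^2/v^2.$$
For large $n$, the intermediate value theorem gives $c_2\in[0,\alpha]$ with $c_2=\pi^T\Xi^{-1}\pi$. With this choice, ${\rm Var}(f^Tz\mid z_1,y)=\kappa_1+\tau^2$. The component of $z$ orthogonal to $\mathbf 1_1$ and $f$ is independent of $(z_1,f^Tz,y)$ and is isotropic with the same variance.

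Consequently, given $(Z_1,y,T)$, the columns $Z_j$, $j\ge2$, are independent with laws
$$N\big(\mathbf 1\{j\in T\}\,\ell/\sqrt{s-1},\ (\kappa_1+\tau^2)I_n\big),\qquad\ell_i=\pi^T\Xi^{-1}(Z_{i1},y_i)^T.$$
The pair $(Z_1,y)$ is independent of $T$, and the $\ell_i$ are i.i.d. $N(0,c_2)$. The statistics $Y_j=\ell^TZ_j/(\|\ell\|\sqrt{\kappa_1+\tau^2})$ are conditionally sufficient for $T$. They are independent $N(\vartheta\mathbf 1\{j\in T\},1)$ variables, where
$$\vartheta=\frac{\|\ell\|}{\sqrt{(s-1)(\kappa_1+\tau^2)}}=(1+o_P(1))\frac{\sqrt n\,a\kappa_1}{v\sqrt{\kappa_1+\tau^2}}.$$
If $\kappa_1$ is close enough to $\kappa$, then $\vartheta\le(1-\epsilon/2)(\sqrt{2\ln p}+\sqrt{2\ln s})$ with probability tending to one.

The Bayes rule for exact recovery of $T$ selects the $s-1$ largest $Y_j$. The maximum of $N$ independent standard normal variables is $\sqrt{2\ln N}+O_P(1)$, uniformly in $N$. Since $s=o(p)$,
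$$\max_{j\notin T,\ j\ge2}Y_j-\min_{j\in T}Y_j=\sqrt{2\ln p}+\sqrt{2\ln s}-\vartheta+O_P(1).$$
This is positive with probability tending to one. Hence the Bayes probability of recovering $T$ tends to zero.

It remains to check that the prior concentrates on $\Theta(a)$. We have $\|\Sigma_x-\kappa_1I\|\to0$. Apply Lemma 2 with zero design and with the rows of $X$ as the errors. With probability tending to one, $h^T\Sigma h=(\kappa_1+o(1))\|h\|^2$ uniformly over $(s+m)$-sparse $h$. Thus $(X,\beta^*)\in\Theta(a)$. The cone of TPB satisfies $\|h\|_1^2\le24s\|h\|^2$, so (A.1), used with $\kappa_1-o(1)$, also gives their REC. Conditioning the prior on this event changes the success probability of any estimator by $o(1)$. This proves the second limit. ∎

### A.6. The proof of Proposition 1

(a) Let $\Pi$ be the projection onto the row space of $Z$. Comparing eigenvalues gives
$$0\preceq Z^TZ/n+\widehat\epsilon I-\widetilde\Sigma\preceq(\tau^2+\widehat\epsilon)\Pi.$$
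Let $P$ project onto a $(p-n)$-dimensional subspace of the null space of $X$. Then $ZZ^T\succeq APA^T$, an $n\times n$ Wishart matrix with $p-n\gg n$ degrees of freedom. Hence $\lambda_{\min}(ZZ^T)\ge(1-o_P(1))\tau^2p$. For $j\in S$,
$$\Pi_{jj}\le\|Z_j\|^2/\lambda_{\min}(ZZ^T)=O_P(n/p).$$
Therefore $\widetilde\Sigma_{SS}=\Sigma_{SS}+(\tau^2+\widehat\epsilon)I+o_P(1)$. Together with $\widehat\xi_S=\Sigma_{SS}\beta_S^*+o_P(1)$, this proves (a).

(b) Use Lemma 3 with $m=s$. By (A.7),
$$\beta^{\rm or}-\bar\beta=\widehat\Sigma_S^{-1}e(0)=\widehat\Sigma_S^{-1}\big(e(\eta^*)+\eta^*\tau^2\bar\beta\big).$$
Here $\|\widehat\Sigma_S^{-1}-\Sigma_S^{-1}\|$ and $\|\bar\beta-\beta^*\|$ are $o_P(1)$. Both $\|e(\eta^*)\|$ and $\bar\beta_2-\beta_2^*$ are $O_P(n^{-1/2})$, while $\eta^*\asymp s/n\gg n^{-1/2}$. Since $(\Sigma_S^{-1}\beta^*)_2\to-B/3$, we obtain $\beta_2^{\rm or}=\eta^*(-\tau^2B/3+o_P(1))$. ∎

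## Appendix B

### B.1. Additive errors

Suppose the rows $a_i$ of $A$ are independent, sub-Gaussian with parameter $\tau^2$, and have known covariance $\Sigma_A$. If the $\varepsilon_i$ are independent, sub-Gaussian and independent of $A$, then Assumption 1 holds with $\Omega_i=\Sigma_A$.

### B.2. Multiplicative errors and missing data

Let $Z=X\circ M$, with $\varepsilon$ as above and independent of $M$. Let the rows of $M$ be i.i.d. with mean $\mu_M$, covariance $\Sigma_M$ and sub-Gaussian parameter $\tau_M^2$. As in TPB, assume $|X_{ij}|\le c_X$, $|M_{ij}|\le c_M$ and $\mu_0=\min_j(\mu_M)_j>0$. Assume also that $\Sigma_M$ has nonnegative entries, which covers their condition and independent missingness.

Write $\oslash$ for entrywise division, and put
$$\bar z_i=z_i\oslash\mu_M,\quad a_i=\bar z_i-x_i,\quad P=\Sigma_M\oslash(\Sigma_M+\mu_M\mu_M^T),\quad\Omega_i={\rm Diag}(\bar z_i)P\,{\rm Diag}(\bar z_i).$$
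The surrogates in Assumption 1 are then those of Loh and Wainwright (2012), and
$$\mathbb E\Omega_i=(x_ix_i^T)\circ\Sigma_M\oslash(\mu_M\mu_M^T)=\mathbb Ea_ia_i^T.$$
Entrywise, $0\le P\le\Sigma_M/\mu_0^2$, so $\|P\|\le\tau_M^2/\mu_0^2$. Assumption 1 therefore holds with $\tau=(c_X\tau_M/\mu_0)\max(1,c_M/\mu_0)$.
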